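# How Much Data Before the Trust Score's Filter Matters?

Claude

*Autonomous unpublished manuscript*

## Abstract

The trust score of Jiang, Kim, Guan and Gupta is a ratio of nearest-neighbor distances, computed after discarding the $\alpha$-fraction of each class with the largest $k$-NN radii. Its guarantees rest on this filter and hold for sufficiently large samples. We determine how large a sample must be before the filter affects the score. Consider any smooth density on $\mathbb R^D$ that satisfies a log-Sobolev inequality, with dimension-free constants. We show that discarding all but an $e^{-L}$ fraction of $n$ points leaves the nearest neighbor of a test point in place, with high probability, whenever $e^{CL}\le n\le (cD/L)^{D/4}$. For overlapping classes, the trust score therefore equals the unfiltered nearest-neighbor ratio until the sample is super-exponential in the dimension. The bound is sharp for every such density, and we locate the transition in terms of entropy power and Fisher information. For two Gaussian classes we obtain the limit law of the score across the transition.

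## 1 Introduction

The trust score [1] judges a prediction by comparing two distances from the test point: one to the training points of the predicted class, and one to those of the closest other class. Each class is first stripped of its low-density points. This filter is what separates the method from the one-nearest-neighbor rule, which does not converge to the Bayes classifier where classes overlap [2].

Jiang et al. prove that the filtered sample converges to a high-density set in Hausdorff distance. They deduce that, under a margin condition and for $n$ sufficiently large, the score detects agreement with the Bayes classifier. They also report that on their high-dimensional datasets, tuning the filter gave no improvement over omitting it.

We ask how far "sufficiently large" can be lowered. The usual covering argument does not answer this. It shows that a Hausdorff bound is uninformative for small samples, but leaves open that a finer analysis would show the filter to be useful.

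We prove that no analysis can do so, for a broad class of distributions. Up to about $D^{D/4}$ samples, the filtered and unfiltered scores are *the same number* with high probability. This holds simultaneously for all classifiers and a wide range of both hyperparameters, so it also covers cross-validation. The reason is that in high dimension two low-density points are almost never neighbors. The proof contracts one of the two points toward the mean, and needs no independence of coordinates, symmetry or convexity.

We then show that the threshold is attained by every distribution in the class. Finally, for Gaussian classes we compute what the filter does beyond the threshold: it multiplies the signal in the score by an explicit factor and leaves the noise unchanged.

## 2 Related Work

Rates for level-set estimation are well understood in fixed dimension [3, 4], including on manifolds [5] and with prescribed probability content [6]. These results concern the recovery of a set, whereas we study the distance from a typical test point to the estimate. Pestov [7] studies the instability of $k$-NN classification in high dimension. Shubham et al. [8] observe that known sufficient conditions for $k$-NN data selection fail as the dimension grows.

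The closest work concerns *hubness*, the tendency of a few points to be the nearest neighbors of many others. Newman, Rinott and Tversky [9] showed that nearest-neighbor counts behave differently according to whether the dimension or the sample size tends to infinity first. Radovanović et al. [10] connected hubs to proximity to the mean. For isotropic Gaussian data with $D/\log n$ converging to a positive constant, Chen [11] recently found the limiting normalized norm of a nearest neighbor, which is smaller than that of a typical point. In fixed dimension there is no such preference [12].

The idea that nearest neighbors are central comes from this literature. Our contribution is to control their rank under the empirical filter of [1], for a nonparametric class and over the whole range of sample sizes, and to derive the consequences for the score.

We use standard consequences of the log-Sobolev inequality [13]. The upper bound in Lemma 5 is an analogue of the concentration of information content in [14].

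## 3 Algorithm: The Filtered Score

We recall the procedures of [1]. For $X$ with density $f$, let $\lambda_\alpha:=\inf\{\lambda:\mathbb P(f(X)\le\lambda)\ge\alpha\}$. The first procedure estimates the set $\{f\ge\lambda_\alpha\}$.

**Algorithm 1 (filter).** The inputs are $X_1,\dots,X_n$, a fraction $0\le\alpha<1$ and an integer $k\ge2$. Let $r_k(X_i)$ be the radius of the smallest closed ball about $X_i$ that contains $k$ sample points, counting $X_i$. Let $\varepsilon$ be the smallest number exceeded by at most $\alpha n$ of these radii. Keep the points with $r_k(X_i)\le\varepsilon$.

**Algorithm 2 (trust score).** Run Algorithm 1 on each class, and let $d_j(x)$ be the distance from $x$ to the kept points of class $j$. For a classifier $h$, return
$$\xi_{\alpha,k}(h,x):=\min_{j\ne h(x)}d_j(x)\big/d_{h(x)}(x).$$

For $\alpha=0$ nothing is discarded, and we write $\xi_0$ for the score. Throughout,
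$$L:=\log\frac1{1-\alpha},$$
so the filter keeps a fraction $e^{-L}$ of the sample.

## 4 Theoretical Analysis

All proofs are in the Appendix. The positive constants $c,C$ depend only on the number $\kappa$ below, and may change from line to line.

**Assumption 1.** *The law $P$ has density $f=e^{-V}$ with $V\in C^2(\mathbb R^D)$. For some $\sigma>0$:*

1. *$\|\nabla^2V(x)\|_{\rm op}\le\kappa/\sigma^2$ for all $x$.*
2. *$\operatorname{Ent}_P(F^2)\le2\sigma^2\,\mathbb E_P|\nabla F|^2$ for all bounded Lipschitz $F$, where $\operatorname{Ent}(Z):=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$.*

This covers Gaussians with condition number at most $\kappa$, and more generally all $V$ with $\sigma^{-2}I\preceq\nabla^2V\preceq\kappa\sigma^{-2}I$ [13]. It also allows multimodal laws (Remark 2). The compact support assumed in [1] is immaterial here, since truncating $P$ far enough out changes the law of the sample arbitrarily little.

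### 4.1 Lower Bound for Algorithm 1

Define
$$\theta^2:=\min\{\log n,\;Dn^{-4/D}\},\qquad \Lambda:=\theta\sqrt{\min\{D,\log n\}}.$$

**Theorem 1.** *Let $X_0,X_1,\dots,X_n$ be i.i.d. from a law satisfying Assumption 1, and let $k_0:=\lfloor e^{c\Lambda}\rfloor$. With probability at least $1-Ce^{-c\theta^2}$, the following holds simultaneously for all $\alpha$ with $L\le c\theta^2$ and all $2\le k\le k_0$. Algorithm 1, run on $X_1,\dots,X_n$, keeps each of the $k_0$ nearest neighbors of $X_0$.*

**Remark 1.** The condition $L\le c\theta^2$ reads
$$e^{L/c}\le n\le(cD/L)^{D/4}.$$
When $\theta\ge1$ we have $\Lambda\ge\min\{e^{-2}\log n,\sqrt D\}$, so the range of $k$ is wide. It contains the value $k=10$ used in [1] once $\theta$ is large.

**Remark 2.** Theorem 3 of [1] gives rates free of the ambient dimension for a manifold distribution *mixed* with noise. Additive noise behaves differently. Take any law supported in a ball of radius $a$, and add $N(0,s^2I)$ noise. The result satisfies the log-Sobolev inequality with $\sigma^2=6(4a^2+s^2)e^{4a^2/s^2}$ [15, Corollary 1]. Its Hessian $\nabla^2V$ is $s^{-2}I$ minus $s^{-4}$ times a conditional covariance of norm at most $a^2$. So Assumption 1 holds with $\kappa$ depending only on $a/s$, and Theorem 1 applies with the *ambient* dimension, even for a circle.

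### 4.2 Sharpness of the Lower Bound

Let $\bar V:=\mathbb EV(X)$ be the entropy, $N:=e^{2\bar V/D}/(2\pi e)$ the entropy power, and $J:=\mathbb E|\nabla V(X)|^2$ the Fisher information. Put
$$\Delta:=\tfrac12NJ\,n^{-2/D},\qquad\omega:=\Delta+\sqrt D.$$
The next result says that, as seen from a test point, the filter operates at the level $\lambda_\alpha e^{-\Delta}$ rather than $\lambda_\alpha$. In all limits, $D\to\infty$ with $\kappa$ fixed, and $P,n,\alpha,k$ may depend on $D$.

**Theorem 2.** *Let Assumption 1 hold. Suppose that $n^{1/D}\to\infty$, $\log k=o(\omega)$, $\liminf\alpha>0$ and $L=O(\omega^2/D)$. Then there are random variables $Z=o_{\mathbb P}(\omega)$ such that Algorithm 1 keeps the nearest neighbor of $X_0$ if and only if*
$$\log f(X_0)\ \ge\ \log\lambda_\alpha-\Delta+Z.$$

**Corollary 1.** *Let Assumption 1 hold, fix $k\ge2$, and let $\pi_n$ be the probability that the nearest neighbor of $X_0$ is discarded.*

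*(a) If $\alpha\in(0,1)$ is fixed and $n\to\infty$, then $\pi_n\to0$ if and only if $n^{4/D}=o(D)$.*

*(b) Suppose $L\to\infty$ and $L=o(D)$. Then $\pi_n\to0$ if $e^D\le n\le(cD/L)^{D/4}$, and $\pi_n\to1$ if $n\ge(CD/L)^{D/4}$.*

**Remark 3.** Stam's inequality [16] states that $NJ\ge D$, with equality for isotropic Gaussians, so these have the smallest shift $\Delta$. For them, if $\alpha$ is fixed and $\sqrt{D/2}\,n^{-2/D}\to\vartheta<\infty$, Theorem 2 gives $\pi_n\to\Phi(\Phi^{-1}(\alpha)-\vartheta)$. Here $\Phi$ is the standard normal distribution function.

### 4.3 Lower Bound for Algorithm 2

**Corollary 2.** *Suppose that each class $j\in\mathcal Y$ has $n_j$ i.i.d. training points from a law $P_j$ satisfying Assumption 1. Let $\theta$ and $k_0$ be the smallest of their values over the classes. Let the independent test point $X_0$ have law $Q$, where $\operatorname{KL}(Q\|P_j)\le B$ for all $j$. Then with probability at least $1-C|\mathcal Y|(1+B)/\theta^2$,*
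$$\xi_{\alpha,k}(h,X_0)=\xi_0(h,X_0)$$
*simultaneously for all classifiers $h$, all $\alpha$ with $L\le c\theta^2$, and all $2\le k\le k_0$.*

If $Q$ is a mixture of the classes, one may take $B=\max_{i,j}\operatorname{KL}(P_i\|P_j)$. The classes may thus move apart as $D$ grows, provided that $B=o(\theta^2)$.

### 4.4 Algorithm 2 on Gaussian Classes

Consider two equally likely classes $N(\pm\mu,I_D)$, with labels $\pm1$, fixed $|\mu|>0$, and $n$ training points each. Let $\chi_\alpha$ be the $(1-\alpha)$-quantile of $\chi^2_D$. The two high-density sets are balls of the same radius $\sqrt{\chi_\alpha}$, so the closer one always belongs to the more likely class. Thus the margin condition in Theorem 4 of [1] holds with $\gamma=0$ wherever its ratio is defined.

**Theorem 3.** *Let $R:=Dn^{-2/D}$. Suppose that $\sqrt D=O(R)$, $R=o(D)$, $\liminf\alpha>0$, $L=O(R^2/D)$, $k/\log n\to\infty$ and $\log k=o(R)$. Let $x$ and $h$ be nonrandom, with $|x|^2=D+O(\sqrt D)$ and $\langle\mu,x\rangle=O(1)$. Let $S:=2h(x)\langle\mu,x\rangle$ be the log-odds that $h$ is correct at $x$. Then, uniformly in $w\in\mathbb R$,*
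$$\mathbb P\big(D\log\xi_{\alpha,k}(h,x)\le w\big)=\frac1{1+e^{AS-w}}+o(1),\qquad A:=\max\Big\{1,\ \frac12+\frac{|x|^2-\chi_\alpha}{2R}\Big\}.$$

In words, $D\log\xi$ is $A$ times the true log-odds plus standard logistic noise. The filter enters only through $A$.

Let $h^*$ be the Bayes classifier, and let $X_0$ be drawn from the mixture of the two classes. Let $e_n:=\mathbb P(\xi_{\alpha,k}(h^*,X_0)<1)$ be the probability that the score favors the other label. Flipping a prediction inverts its score. So any threshold on the score either rejects $h^*$ or accepts $-h^*$ with probability at least $e_n$.

**Corollary 3.** *(a) If $\theta\to\infty$, $L\le c\theta^2$ and $k\le k_0$, then $\liminf e_n\ge\Phi(-|\mu|)$. This holds even if $\alpha$ and $k$ are chosen from the data.*

*(b) Let $L\to\infty$, $L=o(D)$, $k=D^2$ and $n=\lceil(\beta D/L)^{D/4}\rceil$, with $\beta>0$ fixed. Then*
$$e_n\to\mathbb E\,\frac1{1+\exp\big(\max\{1,\tfrac12+\sqrt\beta\}\,|S|\big)},\qquad S\sim N(2|\mu|^2,4|\mu|^2).$$
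*The limit equals $\Phi(-|\mu|)$ for $\beta\le1/4$, is strictly smaller for $\beta>1/4$, and tends to $0$ as $\beta\to\infty$.*

**Remark 4.** In part (b) the Hausdorff error of Algorithm 1 tends to infinity, by the volume bound (3) below. The score therefore becomes accurate well before the high-density sets are recovered. The required sample size also falls as $\alpha$ approaches $1$, a range not covered by the grid $\{1/2,1/4,\dots\}$ of [1].

**Conclusion:**

For smooth log-Sobolev distributions, the trust score's filter begins to act at sample size $(\Theta(D/L))^{D/4}$. Below that size, for overlapping classes, any guarantee for the trust score is also a guarantee for the plain nearest-neighbor ratio. This is a limit on the procedure of [1], and it is consistent with their fixed-dimension theorems. It is not a minimax bound over all procedures, and it does not cover classes contaminated by gross outliers.

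# Appendix

## A Supporting Results for Theorem 1

Algorithm 1 commutes with translations and dilations, and $NJ$ is invariant under them. So we take $\sigma=1$ and $\mathbb EX=0$. Write $p_r(x):=P(B(x,r))$, and let $v_D\le(2\pi e/D)^{D/2}$ be the volume of the unit ball.

The log-Sobolev inequality implies the Poincaré inequality and Gaussian concentration [13, Chapter 5]:
$$\operatorname{Var}F\le\mathbb E|\nabla F|^2,\qquad P(F-\mathbb EF\ge s)\le e^{-s^2/(2\|F\|_{\rm Lip}^2)}.\tag{1}$$
In particular $\mathbb E|X|^2\le D$. Since $P$ has Gaussian tails and $\nabla V$ grows at most linearly, we may integrate by parts. This gives $\mathbb E\nabla V=0$, $\mathbb E\langle X-z,\nabla V(X)\rangle=D$ for every $z$, and $J=\mathbb E\operatorname{tr}\nabla^2V$. Hence
$$D\le J\le\kappa D,\qquad\operatorname{Var}V\le\kappa D,\qquad|\nabla V(x)|\le\kappa(|x|+\sqrt D).\tag{2}$$
Integrating the inequality $f(x+u)\ge f(x)e^{-\langle\nabla V(x),u\rangle-\kappa|u|^2/2}$ over $u$ gives
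$$f\le(\kappa/2\pi)^{D/2},\qquad p_r(x)\le(e\kappa r^2/D)^{D/2}.\tag{3}$$

Let $K_0:=B(0,2\sqrt D)$ and $K:=B(0,7\sqrt D)$. Then $P(K_0^c)\le\min\{1/4,e^{-D/2}\}$. If $|\nabla F(x)|\le C(|x|+\sqrt D)$ everywhere, then
$$P(x\in K:|F(x)-\mathbb EF|\ge s)\le Ce^{-cs^2/D}.\tag{4}$$
To see this, compose $F$ with the projection onto $K$ to obtain a $C\sqrt D$-Lipschitz function. Both functions have variance at most $CD$ and they agree on $K$. By Chebyshev's inequality their means differ by at most $C\sqrt D$, and (4) follows from (1).

The first lemma says that a small contraction changes probabilities only to second order.

**Lemma 1.** *For $z\in K$ and $s>0$, let $T(z,s):=\{x\in K:|\langle x-z,\nabla V(x)\rangle-D|\le s\}$. Then $P(K\setminus T(z,s))\le Ce^{-cs^2/D}$, and $T(z,s)=K$ if $s\ge CD$. For $|t|\le1/2$, write $x':=z+(1-t)(x-z)$. For every $x\in T(z,s)$, and every Borel set $E\subseteq T(z,s)$ with image $E'$,*
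$$|V(x')-V(x)+tD|\le|t|s+Ct^2D,\qquad P(E)\le e^{|t|s+Ct^2D}P(E').$$

*Proof.* The claims about $T(z,s)$ follow from (4) and (2). The first inequality is Taylor's formula. The second follows from the first by a change of variables, since $(1-t)^D\ge e^{-tD-t^2D}$. ∎

The next lemma says that shrinking a ball reduces its mass to first order.

**Lemma 2.** *If $x\in K$, $p_r(x)\le m\le1/2$ and $0\le\gamma\le1$, then*
$$p_{e^{-\gamma}r}(x)\le m\exp\Big(1-c\gamma\sqrt{D\min\{D,\log(1/m)\}}\Big).$$

*Proof.* Let $c_0:=1/(18\kappa)$. If $r\le c_0\sqrt D$, then $|\nabla V|\le9\kappa\sqrt D$ on $B(x,r)$. So for every $\gamma\ge0$,
$$p_{e^{-\gamma}r}(x)=e^{-\gamma D}\int_{|u|\le r}f(x+e^{-\gamma}u)\,du\le e^{-\gamma D+9\kappa\sqrt D\gamma r}p_r(x)\le e^{-\gamma D/2}p_r(x).\tag{5}$$

Now let $r>c_0\sqrt D$ and $\delta^2:=2e/\log(1/m)$. For $\delta<s\le r$, take $F(y):=\min\{1,(s-|y-x|)_+/\delta\}$. Jensen's inequality gives $\operatorname{Ent}(F^2)\ge\mathbb EF^2\cdot\log(1/P(F\ne0))$. The log-Sobolev inequality then gives
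$$p_{s-\delta}(x)\log(1/m)\le2p_s(x)/\delta^2,$$
that is, $p_{s-\delta}(x)\le p_s(x)/e$. Iterate this $\lfloor(1-e^{-\gamma})r/\delta\rfloor\ge\gamma r/(2\delta)-1$ times. ∎

**Lemma 3.** *For $0<m\le1/2$, define $\rho(x)$ by $p_{\rho(x)}(x)=m$. There is a number $r_0$, with $Dm^{2/D}/(e\kappa)\le r_0^2\le16D$, such that for all $\gamma>0$,*
$$P\big(x\in K_0:|\log(\rho(x)/r_0)|>\gamma\big)\le2e^{-c\gamma^2D}.$$

*Proof.* On $K_0$, the function $\rho^2$ obeys the bounds stated for $r_0^2$, by (3) and because $B(x,4\sqrt D)\supseteq K_0$.

We claim that $\log\rho$ is $C/\sqrt D$-Lipschitz on $K_0$. It suffices to check this locally. Where $\rho>c_0\sqrt D/2$, it holds because $\rho$ is 1-Lipschitz. Where $\rho<c_0\sqrt D$, suppose that $\rho(y)=e^{-\gamma}\rho(x)$ with $\gamma\ge0$. Translating the ball and using (5),
$$m=p_{\rho(y)}(y)\le e^{9\kappa\sqrt D|x-y|}p_{\rho(y)}(x)\le e^{9\kappa\sqrt D|x-y|-\gamma D/2}\,m.$$
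So $\gamma\le18\kappa|x-y|/\sqrt D$, which proves the claim.

Compose $\log\rho$ with the projection onto $K_0$, let $\log r_0$ be its mean, and apply (1). ∎

## B Proof of Theorem 1

Put $\ell:=\min\{D,\log n\}$, $g:=\sqrt{D\ell}$ and $\tau:=\theta/\sqrt D$. Then
$$\Lambda=\tau g,\qquad\tau D\le g,\qquad\tau\le n^{-2/D},\qquad\theta^2\le\Lambda\le\ell.$$
The main step shows that two low-density points are rarely neighbors.

**Lemma 4.** *There is a constant $b\in(0,1/5]$, depending only on $\kappa$, with the following property. Let $n\ge4$ and $1/n\le m\le n^{-1/2}$. Let $r_+=e^{3b\tau}r_-$, with $r_+^2\ge\tau D/(e\kappa)$. Put $\Omega:=\{x\in K:p_{r_-}(x)\le m\}$. Then*
$$(P\otimes P)\{(x,y)\in\Omega^2:|x-y|\le r_+\}\le Cme^{-c\Lambda}.$$

*Proof.* By Lemma 2 there is $c_1>0$ such that $p_{e^{-\gamma}r_-}(x)\le me^{1-c_1\gamma g}$ for $x\in\Omega$ and $0\le\gamma\le1$. Let $T:=T(0,c_1g/32)$. By Lemma 1, $P(K\setminus T)\le Ce^{-c_2\ell}$ for some $c_2>0$. By symmetry, at the cost of a factor 2, we count only pairs with $|x|\le|y|$.

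*Pairs with $y\in T$.* Fix $x\in\Omega$ and let $t:=a\tau$, where $0<a\le1/(98e\kappa)$. For every $y$ paired with $x$,
$$|(1-t)y-x|^2=(1-t)|x-y|^2+t|x|^2-t(1-t)|y|^2\le(1-t)r_+^2+49t^2D\le(1-t/2)r_+^2.$$
If $b\le a/24$, this places $(1-t)y$ in $B(x,e^{-t/8}r_-)$. By Lemma 1, the set of these $y$ has measure at most
$$\exp(c_1tg/32+Ct^2D)\cdot m\exp(1-c_1tg/8).$$
Since $tD\le ag$, this is at most $m\exp(1-c_1a\Lambda/16)$ once $a$ is small enough. Fix such an $a$.

*Pairs with $y\notin T$.* Fix $y\in\Omega$. Choose $C_1$ so that $P(K\setminus T(y,C_1g))\le C/n$ for every $y\in K$. Lemma 1 allows this: use its tail bound if $\log n\le D$, and the identity $T(y,C_1D)=K$ otherwise. Contracting toward $y$ by the factor $e^{-3b\tau}$ maps $B(y,r_+)$ onto $B(y,r_-)$. So Lemma 1 gives
$$P(K\cap B(y,r_+))\le e^{Cb\Lambda}m+C/n\le Ce^{Cb\Lambda}m.$$
These pairs therefore have measure at most $Cme^{Cb\Lambda-c_2\ell}$. For small enough $b$, this is at most $Cme^{-c_2\Lambda/2}$. ∎

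*Proof of Theorem 1.* We prove the theorem with a constant $c_*$ that is small compared with those in Lemmas 2–4. We may assume that $\theta$ exceeds a large constant depending on $c_*$, since otherwise the probability bound is trivial.

Let $m:=e^{2c_*\Lambda}/n$ and $\gamma:=b\tau$, and take $r_0$ from Lemma 3. Define
$$r_-:=e^{-2\gamma}r_0,\qquad r_+:=e^\gamma r_0\le5\sqrt D,\qquad G:=\{x\in K_0:|\log(\rho(x)/r_0)|\le\gamma\}.$$
Lemma 4 applies to these radii, and $P(G^c)\le3e^{-2c_*\theta^2}$. For $x\in G$ we have $x\in\Omega$, $B(x,r_+)\subseteq K$ and $p_{r_+}(x)\ge m$. By Lemma 2, such $x$ also satisfy
$$np_{r_-}(x)\le e^{1+2c_*\Lambda-cb\Lambda}\le e^{1-2c_*\Lambda}.$$

Consider the following four events.

1. Fewer than $ne^{-c_*\theta^2}$ sample points have another sample point within distance $r_-$.
2. Every $X_i$ with $p_{r_-}(X_i)>m$ has at least $k_0$ sample points within distance $r_-$.
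3. $X_0\in G$, and $B(X_0,r_+)$ contains at least $k_0$ sample points.
4. $X_0\in G$, and $B(X_0,r_+)\cap\Omega$ contains no sample point.

The count in event 1 has mean at most $Cne^{-2c_*\theta^2}$. By Markov's inequality, event 1 fails with probability at most $Ce^{-c_*\theta^2}$.

Since $nm\ge4k_0$, the binomial Chernoff bound shows that event 2 or event 3 fails with probability at most $P(G^c)+(n+1)e^{-nm/16}$. To bound the last term, note that $\log n\le C\Lambda^3$. Indeed, if $\log n\le D$ then $\Lambda\ge e^{-2}\log n$. Otherwise $\Lambda\ge\sqrt D$, and $\theta\ge1$ forces $\log n\le\frac D4\log D$. As $nm=e^{2c_*\Lambda}$, the last term is at most $Ce^{-\Lambda}$.

By Lemma 4 and a union bound, event 4 fails with probability at most $P(G^c)+Cnme^{-c\Lambda}$. So all four events hold with probability at least $1-Ce^{-c_*\theta^2}$.

Suppose that they hold, and let $L\le c_*\theta^2$ and $2\le k\le k_0$. At least $(1-\alpha)n\ge ne^{-c_*\theta^2}$ points have $r_k\le\varepsilon$, so event 1 forces $\varepsilon>r_-$. By events 3 and 4, the $k_0$ nearest neighbors of $X_0$ lie in $K\setminus\Omega$. By event 2, each of them has $r_k\le r_-<\varepsilon$ and is kept. ∎

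## C Supporting Results for Theorem 2

**Lemma 5.** *For $C\sqrt D\le s\le cD$, both $P(V\le\bar V-s)$ and $P(V\ge\bar V+s)$ lie between $e^{-Cs^2/D}$ and $e^{-cs^2/D}$.*

*Proof.* The upper bound follows from (4) and $P(K^c)\le e^{-D/2}$.

For the lower bound, the set $E:=T(0,C_1\sqrt D)\cap\{|V-\bar V|\le C_1\sqrt D\}$ has probability at least $1/2$ when $C_1$ is large. Apply Lemma 1 with $t=\pm2s/D$. On the image $E'$ we have $V=\bar V\mp2s+O(\sqrt D+s^2/D)$, and the error is at most $s$ in the stated range. Also $P(E')\ge e^{-Cs^2/D}$. ∎

Now assume the hypotheses of Theorem 2. By (3), and because Gaussians maximize entropy for a given second moment, $1/(e\kappa)\le N\le1$. Put
$$R:=NDn^{-2/D},\qquad\eta:=(\omega/D)^{1/4}.$$
Then $\Delta=RJ/(2D)$, $R\le2\omega=o(D)$ and $\eta\to0$. Define the radius $r(u)$ by $nv_Dr(u)^D=e^u$. For $u=\bar V+O(\omega)$, Stirling's formula gives
$$r(u)=\sqrt R\,(1+O(\eta^4)).\tag{6}$$

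**Lemma 6.** *There are sets $G'\subseteq G$, with $P(G^c)=o(1-\alpha)$ and $P(G')\to1$, such that the following hold uniformly for $|u-\bar V|\le M\omega$, for each fixed $M$.*

*(i) Uniformly for $x\in G$, $\ np_{r(u)}(x)=e^{u-V(x)+o(\omega)}$.*

*(ii) Fix $\delta\in(0,1)$. Uniformly for $x\in G'$, if $Y$ has law $P$ conditioned on $B(x,r(u))$, then*
$$\mathbb P\big(Y\notin G\ \text{ or }\ |V(Y)-V(x)+\Delta|>\delta\omega\big)\le e^{-\delta^2\omega/4+o(\omega)}.$$

*Proof.* Let $W$ be uniform on the unit ball. We use two facts about it.

First, $W$ is a projection of a uniform point on the sphere in $\mathbb R^{D+2}$. So $\mathbb P(|F(W)-\mathbb EF(W)|>s)\le2e^{-cDs^2}$ for 1-Lipschitz $F$. Second, for $0\le s=o(D)$,
$$\log\mathbb Ee^{sW_1}=(1+o(1))\frac{s^2}{2D}+O(\log D).\tag{7}$$
Indeed, $W_1$ has density $\Theta(\sqrt D)(1-w^2)^{(D-1)/2}$. Use $1-w^2\le e^{-w^2}$ for the upper bound, and restrict to $w\in[s/D,(s+1)/D]$ for the lower bound.

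*The sets.* Define
$$\zeta(x):=\mathbb EV(x+\sqrt RW)-V(x),\qquad\bar\zeta(x):=\mathbb E\zeta(x+\sqrt RW).$$
Both functions are $\kappa\sqrt R$-Lipschitz. Integrating by parts, first on the ball and then under $P$, gives
$$\frac d{ds}\mathbb EV(x+sW)=s\,\mathbb E\Big[\frac{1-|W|^2}2\operatorname{tr}\nabla^2V(x+sW)\Big],$$
$$\mathbb E\operatorname{tr}\nabla^2V(X+z)=\mathbb E\langle\nabla V(X+z),\nabla V(X)\rangle=J+O(|z|\sqrt D).$$
Since $\mathbb E(1-|W|^2)/2=1/(D+2)$, both $\zeta(X)$ and $\bar\zeta(X)$ have mean
$$\frac R{2(D+2)}\big(J+O(\sqrt{RD})\big)=\Delta+O(\eta^2\omega).$$
Also, $|\nabla V|$ is $\kappa$-Lipschitz with mean $\sqrt J+O(1)$. Let
$$G:=\big\{|\zeta-\Delta|\le3\eta\omega,\ \big||\nabla V|-\sqrt J\big|\le3\eta\sqrt D\big\},$$
$$G':=G\cap\big\{|\bar\zeta-\Delta|\le\eta\omega,\ \big||\nabla V|-\sqrt J\big|\le\eta\sqrt D\big\}.$$
By (1), both complements have probability at most $Ce^{-c\eta^2\omega}$. This is $o(1-\alpha)$, because $L=O(\eta^4\omega)$ and $\eta^2\omega\to\infty$.

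*Part (i).* Fix $x\in G$ and $r=r(u)$, and write
$$V(x+rW)-V(x)=r\langle\nabla V(x),W\rangle+F(W).$$
On the unit ball, $F$ is bounded by $CR$ and is $CR$-Lipschitz. By (6), its mean is $\zeta(x)+O(\eta^4R)$. Hence $F=\Delta+O(\eta\omega)$ outside an event of probability at most $2e^{-c\eta^2D}$.

For $0\le t\le2$, the variables $e^{-tr\langle\nabla V(x),W\rangle}$ and $e^{-t(V(x+rW)-V(x))}$ have second moments at most $e^{C\omega}$ by (7). Their means are at least $e^{-C\omega}$ by Jensen's inequality. Since $\eta^2D/\omega\to\infty$, Cauchy–Schwarz shows that the exceptional event contributes at most an $e^{-\omega}$ fraction of either mean, for large $D$. Applying (7) to the linear term gives
$$\phi(t):=\log\mathbb Ee^{-t(V(x+rW)-V(x))}=(t^2-t)\Delta+o(\omega),\qquad0\le t\le2.$$
Since $np_r(x)=e^{u-V(x)+\phi(1)}$, part (i) follows.

*Part (ii).* Let $x\in G'$. On $B(x,r)$, the function $|\nabla V|$ differs from its value at $x$ by at most $\kappa r=o(\eta\sqrt D)$. The function $W\mapsto\zeta(x+rW)$ is $CR$-Lipschitz, with mean $\bar\zeta(x)+O(\eta^4R)$. So $x+rW\in G$ outside an event of probability at most $2e^{-c\eta^2D}$. The same Cauchy–Schwarz argument, with $t=1$, gives $\mathbb P(Y\notin G)\le e^{-\omega}$.

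Finally, for $|t|\le1$,
$$\log\mathbb Ee^{t(V(x)-V(Y)-\Delta)}=\phi(1+t)-\phi(1)-t\Delta=t^2\Delta+o(\omega).$$
Apply Chernoff's bound with $t=\pm\delta/2$, using $\Delta\le\omega$. ∎

## D Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $q:=-\log\lambda_\alpha$, so that $P(V<q)\le1-\alpha\le P(V\le q)$. By Lemma 5, $q=\bar V+O(\omega)$. Define $U_i$ and $\hat u$ by $r(U_i)=r_k(X_i)$ and $r(\hat u)=\varepsilon$. The point $X_i$ is kept if and only if $U_i\le\hat u$. Fix $\delta\in(0,1)$.

*Step 1: $U_i$ estimates $V(X_i)$.* Given $X_i=x$, the mass $p_{r_k(x)}(x)$ is the $(k-1)$-th smallest of $n-1$ independent uniform variables. It is at most $p$ with probability at most $np$, and exceeds $p$ with probability at most $k/(np)$. By Lemma 6(i), for $x\in G$, $u=\bar V+O(\omega)$ and large $D$,
$$\begin{aligned}\mathbb P(U_i\le u\mid X_i=x)&\le e^{-\delta\omega/2}&&\text{if }V(x)\ge u+\delta\omega,\\ \mathbb P(U_i>u\mid X_i=x)&\le e^{-\delta\omega/2}&&\text{if }V(x)\le u-\delta\omega.\end{aligned}\tag{8}$$

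*Step 2: $\hat u$ estimates $q$.* Apply the Poincaré inequality to $\min\{1,(V-a)_+/(\delta\omega)\}$. By (2) and the tail bound for $|X|$,
$$P(V\le a)\,P(V\ge a+\delta\omega)\le C\delta^{-2}P(a<V<a+\delta\omega)+e^{-cD}.$$
Take $a=q$ and $a=q-\delta\omega$. Since $\liminf\alpha>0$ and $1-\alpha=e^{-o(D)}$, there is $c'>0$ such that, for large $D$,
$$P(V\le q+\delta\omega)\ge(1+c')(1-\alpha),\qquad P(V\le q-\delta\omega)\le(1-c')(1-\alpha).$$
(The first inequality is immediate if $P(V\ge q+\delta\omega)<\alpha/2$, and follows from the previous display otherwise.)

The corresponding sample proportions differ from these probabilities by $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(1-\alpha)$. Consider the indices for which $X_i\notin G$, or for which an event in (8) occurs at $u=q\pm2\delta\omega$. Their expected proportion is $o(1-\alpha)$.

So with probability tending to one, more than $(1-\alpha)n$ of the $U_i$ are at most $q+2\delta\omega$, and fewer than $(1-\alpha)n$ are at most $q-2\delta\omega$. As $\delta$ is arbitrary,
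$$\hat u=q+o_{\mathbb P}(\omega).\tag{9}$$

*Step 3: the nearest neighbor.* Condition on $X_0=x$, with $x\in G'$ and $|V(x)-\bar V|\le M\omega$. Such $x$ have probability at least $1-\kappa/M^2-o(1)$.

By Lemma 6(i), the ball about $x$ of radius $r(V(x)+\delta^2\omega/8)$ contains $e^{\delta^2\omega/8+o(\omega)}$ sample points on average. It therefore contains the nearest neighbor $X_*$ with probability tending to one. Call a sample point in this ball bad if $|U_i-V(x)+\Delta|>2\delta\omega$. By Lemma 6(ii) and (8), the expected number of bad points is at most
$$e^{\delta^2\omega/8+o(\omega)}\big(e^{-\delta^2\omega/4}+2e^{-\delta\omega/2}\big)\to0.$$
Since $M$ and $\delta$ are arbitrary, $U_*=V(X_0)-\Delta+o_{\mathbb P}(\omega)$. The theorem follows with $Z:=(U_*-V(X_0)+\Delta)-(\hat u-q)$. ∎

*Proof of Corollary 1.* In both parts, convergence to zero follows from Theorem 1.

For the converse in (a), pass to a subsequence on which $n^{4/D}/D$ is bounded below. Then $\omega=O(\sqrt D)$ and $q=\bar V+O(\sqrt D)$. Theorem 2 gives $\pi_n\ge P(V\ge\bar V+M\sqrt D)-o(1)$ for some constant $M$. By Lemma 5, this is bounded away from zero.

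For the second claim in (b), we have $n^{1/D}\to\infty$, $L\ge C\theta^2$ and $\Delta\asymp\theta\sqrt D$. The discarded set grows with $\alpha$. So we may lower $L$ to $\max\{C\theta^2,L_0\}$, for a large constant $L_0$, and Theorem 2 then applies.

Lemma 5 gives $q\le\bar V-s$ with $s:=c\sqrt{DL}$. If $C$ is large, then $\Delta\le s/4$ and $\omega=O(s)$. Hence
$$\pi_n\ge P(V>\bar V-s/2)-o(1)\ge1-\frac{4\kappa}{c^2L_0}-o(1).$$
Let $L_0\to\infty$. ∎

## E Proof of Corollary 2

Let $E_j$ be the event that the conclusion of Theorem 1 fails for class $j$. It has probability at most $Ce^{-c\theta^2}$ when $X_0\sim P_j$. Replacing $P_j$ by $Q$ as the law of $X_0$ changes the joint law by at most $B$ in relative entropy. Data processing, applied to the indicator of $E_j$, gives
$$\mathbb P_Q(E_j)\,(c\theta^2-\log C)\le B+\log2.$$
Outside $\bigcup_jE_j$, no distance $d_j(X_0)$ is changed by the filter. A union bound finishes the proof. ∎

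## F Proofs of Theorem 3 and Corollary 3

*Proof of Theorem 3.* Here $N=1$, $J=D$ and $\omega\asymp R$, so the hypotheses of Theorem 2 hold for each class. In particular, $\chi_\alpha=D+O(R)$. In Steps 1 and 2 we consider one class, translated to have mean zero.

*Step 1: the filter keeps a ball.* By (6) and (9), $\varepsilon^2=(1+o_{\mathbb P}(1))R$. Since $k/\log n\to\infty$, Chernoff's bound and a union bound give a sequence $\delta\to0$, with $\delta\ge1/D$, such that with probability tending to one,
$$\big|\log\big(np_{r_k(X_i)}(X_i)/k\big)\big|\le\delta\quad\text{for all }i.$$
Then kept points have $p_\varepsilon\ge e^{-\delta}k/n$, and discarded points have $p_\varepsilon\le e^\delta k/n$.

The Gaussian mass $p_\varepsilon(y)$ decreases with $a=|y|^2$, and is proportional to
$$e^{-a/2}\int_{|u|\le\varepsilon}\cosh(\sqrt a\,u_1)e^{-|u|^2/2}\,du.$$
So $\partial_a\log p_\varepsilon\le-\frac12+\frac{\varepsilon}{2\sqrt a}\le-\frac14$ for $a\ge D/2$. Let $\hat b$ be the largest squared norm of a kept point. Provided that $\hat b\ge3D/4$, every point of squared norm at most $\hat b-9\delta$ is therefore kept.

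Pairwise distances are almost surely distinct, so the number of kept points is between $(1-\alpha)n$ and $(1-\alpha)n+2$. The $\chi^2_D$ density near $\chi_\alpha$ is $e^{-o(D)}$. The empirical distribution function has error $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(e^{-D})$. The lower count thus gives $\hat b\ge\chi_\alpha-\delta$, and the upper count then gives $\hat b\le\chi_\alpha+10\delta$.

With probability tending to one, the filter therefore keeps all points with $|X_i|^2\le\chi_\alpha-10\delta$, and none with $|X_i|^2>\chi_\alpha+10\delta$.

*Step 2: the mass of an intersection of two balls.* For $Y\sim N(0,I)$ and a point $z$ with $|z|^2=a$, let
$$M(a,s_0,b_0):=\mathbb P(|Y-z|^2\le s_0,\ |Y|^2\le b_0).$$
Assume that $a,b_0=D+O(R)$ and $s_0=(1+o(1))R$. Put $A:=\max\{1,\frac12+\frac{a-b_0}{2R}\}$, which is bounded.

Write $s=|Y-z|^2$, $b=|Y|^2$ and $y=a+s-b$. The squared distance from $Y$ to the line spanned by $z$ is $s-y^2/(4a)$. Cylindrical coordinates show that $(s,b)$ has density $e^H$ where this quantity is positive, with
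$$H=\log c_D-\frac{\log a}2-\frac b2+\frac{D-3}2\log\Big(s-\frac{y^2}{4a}\Big),\qquad c_D=\frac{(D-1)v_{D-1}}{4(2\pi)^{D/2}}.$$
For $s\le s_0$, the inequality $\log(1-v)\le-v$ gives
$$H\le\log c_D-\frac{a+\log a}2+\Big[\frac{D-3}2\log s-\frac s2\Big]+\Big[\frac y2-\frac{(D-3)y^2}{8as_0}\Big].$$
Equality holds up to $o(R)$ when $s=(1+o(1))R$ and $y=O(R)$.

We apply Laplace's method. The first bracket is smaller than its value at $s_0$ by at least $\frac D3\log(s_0/s)$. The second bracket equals $y/2-(1+o(1))y^2/(8R)$, so it is at most $O(R)$. For a lower bound on $M$, integrate over the box
$$s\in[(1-1/D)s_0,\,s_0],\qquad y\in[y_0,y_0+1],\qquad y_0:=\max\{2R,\,a+s_0-b_0\},$$
which has area $e^{o(R)}$. Since $\sqrt{RD}/R\to\infty$, the range $s\le s_0e^{-\sqrt{R/D}}$ is negligible in comparison.

On the remaining range, the constraint $b\le b_0$ reads $y\ge a+R-b_0+o(R)$. Under this constraint, the second bracket is maximized at $y=2AR+o(R)$. At distance $d$ from the maximizer it is smaller by at least $d^2/(9R)$. Two conclusions follow. First, by Stirling's formula,
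$$\log(nM)=\frac D2\log(s_0/R)+O(R).\tag{10}$$
Second, all but a vanishing fraction of $M$ comes from a region in which $s=(1+o(1))R$ and $y=2AR+o(R)$.

In that region, differentiating $H$ as a function of $(a,s,b)$ gives
$$\partial_aH=-\frac y{4s}+o(1)=-\frac A2+o(1),\qquad s\,\partial_sH=(1+o(1))\frac D2,\qquad\partial_bH=O(1).$$
Let $a',w=O(1)$ and $b'=o(1)$. The map $(s,b)\mapsto(se^{2w/D},b+b')$ has Jacobian $1+o(1)$. It matches the domains of the two integrals below, and both integrals concentrate on such a region. Hence
$$M(a+a',\,s_0e^{2w/D},\,b_0+b')=e^{w-Aa'/2+o(1)}\,M(a,s_0,b_0).\tag{11}$$

*Step 3: the two distances.* Take $a=|x|^2+|\mu|^2$ and $b_0=\chi_\alpha$. Then $A$ agrees with its value in the theorem up to $o(1)$. By (10) and continuity, there is $s_0=(1+o(1))R$ with $nM(a,s_0,b_0)=1$.

The squared distance from $x$ to the mean of the predicted class is $a-S$, and to the other mean it is $a+S$. Let $d_1$ and $d_2$ be the distances from $x$ to the kept points of these two classes. Step 1 and (11), with $b'=\pm10\delta$, give for each fixed $w$
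$$\mathbb P\big(\tfrac D2\log(d_1^2/s_0)>w\big)=\exp(-e^{w+AS/2})+o(1).$$
The same holds for $d_2$ with $-S$ in place of $S$.

The two distances are independent. So $D\log(d_2/d_1)-AS$ converges in law to the logarithm of a ratio of two independent standard exponential variables, which is standard logistic. The limiting distribution function is continuous, so the convergence is uniform in $w$. ∎

*Proof of Corollary 3.* (a) Corollary 2 applies with $B=2|\mu|^2$, so it suffices to treat $\xi_0$. Fix $x$, and let $S\ge0$ be the log-odds of the label $h^*(x)$. Let $F_1$ and $F_2$ be the distribution functions of the distance from $x$ to one point of class $h^*(x)$ and of the other class.

If a class mean is at squared distance $a$ from $x$, the density of this distance at $r$ is proportional to $r^{D-1}e^{-(r^2+a)/2}\,\mathbb E\cosh(r\sqrt a\,\Theta_1)$. Here $\Theta$ is uniform on the unit sphere, and the constant does not depend on $a$. The last factor increases with $a$, so $dF_1\le e^S\,dF_2$.

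Let $d_1,d_2$ be the unfiltered distances to the two classes. Splitting the integral at $F_1=\delta:=n^{-1/2}$ gives
$$\mathbb P(d_1<d_2)=\int n(1-F_1)^{n-1}(1-F_2)^n\,dF_1\le(1-\delta)^n+\frac{e^S}{1-\delta}\,\mathbb P(d_2<d_1).$$
Thus $\mathbb P(d_2<d_1)\ge1/(1+e^S)-o(1)$, uniformly in $x$. The average of $1/(1+e^S)$ over $X_0$ is the Bayes risk, $\Phi(-|\mu|)$.

(b) Here $R\sim\sqrt{DL/\beta}$ and $\log n=O(D\log D)$, so Theorem 3 applies. Cramér's moderate deviation theorem gives $\log\mathbb P(\chi_D^2\le D-s)\sim-s^2/(4D)$ for $\sqrt D\ll s\ll D$. Hence $D-\chi_\alpha\sim2\sqrt{DL}$.

Since $|X_0|^2=D+O_{\mathbb P}(\sqrt D)$, we get $A\to\max\{1,\frac12+\sqrt\beta\}$ in probability. The log-odds of $h^*(X_0)$ is $|2\langle\mu,X_0\rangle|$, which has the law of $|N(2|\mu|^2,4|\mu|^2)|$. Set $w=0$ in Theorem 3 and average over $X_0$. ∎
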